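\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ch}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\title{The discretization error of hard spheres\\ via lattice-point counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hard-sphere model can be approximated by a hard-core model on a grid of resolution $\rho$.
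Friedrich, G\"obel, Krejca and Pappik based their algorithm for the hard-sphere partition function on the convergence of this discretization.
We determine how fast it converges, in every dimension $d\ge2$ and at every fixed fugacity.
Maximize the error of the log-partition function over cubes of side length in $[L,2L]$, and average over $\rho\in[T,2T]$.
For all large $L$ and $T$, the result has order $L^2T^{-3/2}$ if $d=2$ and order $L^dT^{-2}$ if $d\ge3$, up to logarithmic factors for $d\in\{3,4\}$.
For $d\ge5$, the upper bound holds at every large resolution.
The lower bounds rule out the error $O(\rho^{-d})$ per unit volume that has been stated in the literature.

For fugacities $\lambda<\e/2^d$, we also identify the error of the pressure.
Up to $O(\rho^{-2})$, it is a negative multiple of the relative error made when the volume of a ball is replaced by its number of lattice points.
In this regime and for $d\in\{2,3\}$, finding the best convergence exponent for the pressure is thus equivalent to the Gauss circle and sphere problems.
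\end{abstract}

\section{Introduction}

The hard-sphere model describes a gas of identical balls whose only interaction is that they cannot overlap.
We consider it in a cube $\V=[0,\ell)^d$, where $d\ge2$ and $\ell\ge1$.
The balls have volume $1$, and we denote their diameter by $\sigma$.
For a fugacity $\lambda>0$, the grand-canonical partition function is
\[
 Z(\V,\lambda)=\sum_{k\ge0}\frac{\lambda^k}{k!}\int_{\V^k}\prod_{i<j}\one\{|x_i-x_j|\ge\sigma\}\dd x_1\cdots\dd x_k .
\]

Friedrich, G\"obel, Krejca and Pappik~\cite{FGKP} gave a randomized algorithm that approximates $Z(\V,\lambda)$ in time polynomial in the volume $|\V|$ for each fixed $\lambda<\e/2^d$.
Its first step is to move the centers to a grid.
Call a pair $(\ell,\rho)$ \emph{admissible} if $\ell\ge1$ and $\rho\ell$ is a positive integer.
The graph $G_\rho$ has vertex set $\Z^d\cap[0,\rho\ell)^d$, and two distinct vertices are adjacent if their distance is less than $\sigma\rho$.
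With $\lambda_\rho=\lambda\rho^{-d}$, the hard-core partition function $Z(G_\rho,\lambda_\rho)$ is the sum of $\lambda_\rho^{|I|}$ over the independent sets $I$ of $G_\rho$.
We are interested in the error
\[
 \err(\ell,\rho)=\ln Z(G_\rho,\lambda_\rho)-\ln Z(\V,\lambda).
\]
The convergence lemma of~\cite{FGKP} bounds the relative error of the partition function by $\rho^{-1}\e^{\Theta(|\V|\ln|\V|)}$.
We ask how far this lemma can be improved.

The error is an erratic function of the resolution $\rho$, so our main result concerns its average.
Let
\[
 \err^*_L(\rho)=\max\{|\err(\ell,\rho)| : \ell\in[L,2L],\ \rho\ell\in\N\}
 \qquad\text{and}\qquad
 \avg_T[h]=\frac1T\int_T^{2T}h(\rho)\dd\rho .
\]
Throughout, $d$ and $\lambda$ are fixed.
The positive constants $c$ and $C$, the constants in asymptotic notation, and the meaning of ``large'' depend only on $d$ and $\lambda$, unless we indicate otherwise.

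\begin{restatable}{theorem}{thmAverage}\label{thm:average}
Let $d\ge2$ and $\lambda>0$. For all large $L$ and $T$,
\begin{align*}
 cL^2T^{-3/2}&\le\avg_T[\err^*_L]\le CL^2T^{-3/2} &&\text{if } d=2,\\
 cL^dT^{-2}&\le\avg_T[\err^*_L]\le CL^dT^{-2}(\ln T)^{d/2} &&\text{if } d\in\{3,4\},\\
 cL^dT^{-2}&\le\avg_T[\err^*_L]\le CL^dT^{-2} &&\text{if } d\ge5 .
\end{align*}
\end{restatable}

The theorem needs no relation between $L$ and $T$ and no decay of correlations.
In particular, it applies at and beyond any phase transition of the model.
For individual resolutions, we prove an upper bound in terms of
\[
 \omega_2(\rho)=\rho^{-4/3},\qquad \omega_3(\rho)=\rho^{-3/2},\qquad
 \omega_4(\rho)=\rho^{-2}\ln^2\rho,\qquad \omega_d(\rho)=\rho^{-2}\ \text{ for } d\ge5 .
\]

\begin{restatable}{theorem}{thmWorst}\label{thm:worst}
Let $d\ge2$ and $\lambda>0$. For all admissible $(\ell,\rho)$ with large $\rho$, we have $|\err(\ell,\rho)|\le C|\V|\,\omega_d(\rho)$.
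\end{restatable}

Together, the two theorems tell us which resolution guarantees a given accuracy.

\begin{corollary}\label{cor:resolution}
Let $d\ge2$ and $\lambda>0$, let $L$ be large, and let $\varepsilon\in(0,1]$.
Let $\rho^*$ be the infimum of all $T\ge1$ such that $\err^*_L(\rho)\le\varepsilon$ for all $\rho\ge T$.
Then $\rho^*\ge c(L^2/\varepsilon)^{2/3}$ for $d=2$ and $\rho^*\ge c(L^d/\varepsilon)^{1/2}$ for $d\ge3$.
For $d\ge5$, we have $\rho^*=\Theta\big((L^d/\varepsilon)^{1/2}\big)$.
\end{corollary}

Thus, a guarantee of this form requires $\Omega(|\V|^{7/3})$ grid points in the plane and $\Omega(|\V|^{1+d/2})$ grid points in higher dimensions.

For $d\in\{2,3\}$, the exponents in Theorems~\ref{thm:average} and~\ref{thm:worst} differ.
Our last theorem shows that closing this gap requires solving a classical problem in number theory.
Let $B_R$ be the open ball of radius $R$ around the origin, and let
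\[
 P(R)=\#(\Z^d\cap B_R)-|B_R| .
\]

\begin{restatable}{theorem}{thmGauss}\label{thm:gauss}
Let $d\ge2$ and $0<\lambda<\e/2^d$. There is a constant $\kappa>0$ such that, for all admissible $(\ell,\rho)$ with large $\rho$,
\[
 \frac{\err(\ell,\rho)}{|\V|}=-\kappa\,\frac{P(\sigma\rho)}{\rho^d}
 +O\Big(\frac1{\rho^2}+\frac{\omega_d(\rho)\ln\rho}{\ell}\Big).
\]
\end{restatable}

The pressure is the limit of the log-partition function per unit volume.
Letting $\ell\to\infty$ through admissible values, we immediately obtain the following statement about its error.

\begin{corollary}\label{cor:gauss}
Let $d\ge2$, $0<\lambda<\e/2^d$ and $0<s\le2$.
Then $\limsup_{\ell\to\infty}|\err(\ell,\rho)|/\ell^d=O(\rho^{-s})$ as $\rho\to\infty$ if and only if $P(R)=O(R^{d-s})$ as $R\to\infty$.
\end{corollary}

For $d=2$, the conjecture in the Gauss circle problem is exactly that this holds for all $s<3/2$.
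For $d=3$, the conjecture in the sphere problem is that it holds for all $s<2$.
The bounds of Huxley~\cite{Hux} and Heath-Brown~\cite{HB} give all $s<285/208$ and all $s<27/16$, respectively.
See~\cite{BK,CGZZ} for recent work on the two problems.

\subsection{Earlier bounds for the discretization}

The closest work is by Friedrich, G\"obel, Katzmann, Krejca and Pappik~\cite{FGKKP1}, who removed the exponential dependence on the volume.
They compare the grid model with continuous models of slightly smaller and slightly larger diameter.
The diameters differ by $O(1/\rho)$, and such a comparison yields $|\err|=O(|\V|/\rho)$.
Theorem~\ref{thm:worst} improves this exponent in every dimension $d\ge2$.

Theorem~4.8 in the arXiv version of~\cite{FGKKP1} states a stronger bound.
For the grid, it reads $|\e^{\err}-1|\le\exp(O(|\V|\rho^{-d}))-1$, which would mean that $O(|\V|^2)$ grid points always suffice for constant accuracy.
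Taking $L$ fixed and $T\to\infty$ in Theorem~\ref{thm:average} shows that this bound fails for every $d\ge2$ and every $\lambda>0$.
A grid of polynomial size is still sufficient, so the polynomial-time hard-sphere algorithms of~\cite{FGKKP1} are not in question.
The same authors later proved that $O(|\V|^2)$ independent uniform points suffice for constant accuracy and confidence~\cite{FGKKP2}.
By Corollary~\ref{cor:resolution}, no guarantee for all sufficiently fine grids matches this size.

Fine grids are also used to simulate fluids~\cite{Pan}.
In that context, Moghaddam, Kim and Fisher~\cite{MKF} already pointed out the connection to lattice points in balls.
They studied the second virial coefficient and argued heuristically that the critical parameters of fluids with a hard core converge erratically, at rate $\rho^{-(d+1)/2}$ for $d\le3$.
Theorem~\ref{thm:average} proves these exponents, on average, for the full log-partition function of hard disks and hard spheres.
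We are not aware of an earlier proof at any fixed positive fugacity.

\subsection{Free volume and lattice points}

The two models disagree only on pairs of centers whose distance is within $O(1/\rho)$ of $\sigma$.
Some of these pairs are wrongly allowed and others are wrongly forbidden.
To go beyond $O(|\V|/\rho)$, we have to show that the two effects nearly cancel.

First-order perturbation theory weights each pair by the probability that both points lie in the \emph{free volume}, the set of positions at which another center could be inserted.
This idea is standard in the theory of liquids~\cite{AWC}.
In Section~\ref{sec:reduction}, we turn it into a formula for $\err$ whose remainder is $O(|\V|\rho^{-2})$ at every fugacity.
The formula involves a count of lattice points in a ball, weighted by the autocorrelation of the free volume.

At high fugacity, we know little about this weight.
For instance, it need not be close to a radial function.
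However, it is Lipschitz continuous and positive definite for every single configuration, and this suffices for the upper bounds.
The required estimates for lattice sums follow by classical methods, due to Landau, Walfisz and Jarn\'ik among others (see the survey~\cite{IKKN}).
We prove them in Section~\ref{sec:lattice}, since we need them uniformly in an additive character.

The lower bounds in Section~\ref{sec:lower} have two sources.
Whenever $(\sigma\rho)^2$ passes an integer, a whole sphere of lattice vectors turns into edges, and the error jumps.
This gives the order $\rho^{-2}$.
In the plane, there is a larger oscillation, which we detect by a weighted version of the argument behind Hardy's lower bound for $P(R)$~\cite{Har}.
Finally, for $\lambda<\e/2^d$, the expected weight is radial away from the boundary of $\V$, and the weighted count reduces to $P(\sigma\rho)$.
We show this in Section~\ref{sec:gauss}, using a form of the recursion of Michelen and Perkins~\cite{MP}, which is a continuous analog of that of Weitz~\cite{Wei}.

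\subsection{Outlook}

We do not determine the logarithmic factors for $d\in\{3,4\}$.
Further, our lower bounds concern the grid of~\cite{FGKP} and an average over resolutions.
They do not exclude better discretizations or exceptional resolutions.
Indeed, for $\lambda<\e/2^d$, Theorem~\ref{thm:gauss} shows that the pressure has error $O(\rho^{-2})$ at the zeros of $P(\sigma\rho)$, even in the plane.
We do not know the true order at these resolutions.

We use the condition $\lambda<\e/2^d$ only through Lemma~\ref{lem:stability}.
It would be interesting to extend Theorem~\ref{thm:gauss} to the larger uniqueness regime of~\cite{GJMPPS}.
In a phase with orientational order, we expect a direction-dependent count to replace $P$.

\section{Preliminaries}

We write $|S|$ for the Lebesgue measure of $S\subseteq\R^d$, and we set $B_t(x)=x+B_t$.
Note that $|B_\sigma|=2^d$.
We always abbreviate $R=\sigma\rho$ and assume that $\rho$ is large.

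\subsection{Point processes with an exclusion kernel}

A \emph{kernel} is a symmetric measurable function $f\colon\R^d\times\R^d\to[0,1]$ that vanishes for $|x-y|\ge2\sigma$.
For kernels and their differences, let $\|f\|=\sup_x\int|f(x,y)|\dd y$.
An \emph{activity} is a measurable function $a\colon\R^d\to[0,\lambda]$ of bounded support.
For a bounded function $H$ of a finite configuration $X$, let
\[
 Z_{f,a}[H]=\sum_{k\ge0}\frac1{k!}\int H(x_1,\dots,x_k)\prod_i a(x_i)\prod_{i<j}\big(1-f(x_i,x_j)\big)\dd x_1\cdots\dd x_k .
\]
We set $Z_{f,a}=Z_{f,a}[1]$ and $\E_{f,a}[H]=Z_{f,a}[H]/Z_{f,a}$.
We write $X+z$ for the configuration $X$ with an additional point $z$. Further, let
\[
 F_f(x)=\prod_{z\in X}\big(1-f(x,z)\big),\qquad
 Q_{f,a}(x)=\E_{f,a}[F_f(x)],\qquad
 Q_{f,a}(x,y)=\E_{f,a}[F_f(x)F_f(y)] .
\]
All series below are dominated by exponential series and may be differentiated term by term.
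Let $u\colon\R^d\to[0,1]$ be measurable. Singling out one point of the configuration gives
\begin{equation}\label{eq:insert}
 Z_{f,a}\Big[H(X)\sum_{z\in X}u(z)\Big]=\int a(z)u(z)\,Z_{f,a}[F_f(z)H(X+z)]\dd z .
\end{equation}
In the same way, differentiating $\ln Z_{f,a(1-su)}$ in $s$ gives
\begin{equation}\label{eq:void}
 -\ln\E_{f,a}\Big[\prod_{z\in X}(1-u(z))\Big]
 =\ln\frac{Z_{f,a}}{Z_{f,a(1-u)}}
 =\int_0^1\!\!\int a(z)u(z)\,Q_{f,a(1-su)}(z)\dd z\dd s .
\end{equation}
In particular, a set $S$ contains no point of $X$ with probability at least $\e^{-\lambda|S|}$, and removing $S$ from the region changes the log-partition function by at most $\lambda|S|$.

\subsection{Interpolating between the two models}

Fix an admissible pair $(\ell,\rho)$ and the activity $a=\lambda\one_\V$. With coordinate-wise rounding, let
\[
 f_0(x,y)=\one\{|x-y|<\sigma\}
 \qquad\text{and}\qquad
 f_1(x,y)=\one\{|\lfloor\rho x\rfloor-\lfloor\rho y\rfloor|<R\}.
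\]
Then $Z_{f_0,a}=Z(\V,\lambda)$.
Each grid cell has total activity $\lambda_\rho$, and $f_1$ forbids two points in the same cell, so $Z_{f_1,a}=Z(G_\rho,\lambda_\rho)$.
The difference $g=f_0-f_1$ vanishes unless $|x-y|$ is within $\sqrt d/\rho$ of $\sigma$.
Hence $\|g\|\le C/\rho$.

For $t\in[0,1]$, let $f_t=f_0-tg$, and abbreviate $Z_t=Z_{f_t,a}$ and $F_t=F_{f_t}$.
We write $\E=\E_{f_0,a}$ for the expectation in the hard-sphere model.
Singling out the pair whose factor is differentiated, we get
\begin{equation}\label{eq:derivative}
 \frac{\mathrm d}{\mathrm dt}Z_t[H]=\frac{\lambda^2}2\iint_{\V^2}g(x,y)\,Z_t[F_t(x)F_t(y)H(X+x+y)]\dd x\dd y .
\end{equation}

\subsection{Weighted discrepancy}

Let $b_R$ be the indicator function of $B_R$.
Let $\Lambda(x)=\prod_j\max\{1-|x_j|,0\}$, which is the density of $s-s'$ for independent uniform $s,s'\in[0,1)^d$.
For $n\in\Z^d$ and $w\colon\R^d\to\R$, define
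\[
 k_R(n)=b_R(n)-(b_R*\Lambda)(n)
 \qquad\text{and}\qquad
 D_\rho(w)=\rho^{-d}\sum_{n\in\Z^d}k_R(n)\,w(n/\rho).
\]
The function $k_R$ is even, is bounded by $1$ in absolute value, and vanishes unless $|n|$ is within $\sqrt d$ of $R$.
The integer translates of $\Lambda$ sum to $1$. Thus
\begin{equation}\label{eq:mass}
 \sum_n k_R(n)=P(R)\qquad\text{and}\qquad\sum_n|k_R(n)|\le C\rho^{d-1}.
\end{equation}

We write $\ch(t)=\e^{2\pi it}$ and $\widehat h(\xi)=\int h(x)\ch(x\cdot\xi)\dd x$, with a sum in place of the integral for functions on $\Z^d$.
We use the standard Bessel function estimate
\begin{equation}\label{eq:bessel}
 |\widehat b_R(\xi)|\le CR^d(1+R|\xi|)^{-(d+1)/2}.
\end{equation}

\section{Reducing the error to the free volume}\label{sec:reduction}

For a configuration $X$ in $\V$, define the free volume and its normalized autocorrelation by
\[
 S=S(X)=\V\setminus\bigcup_{z\in X}B_\sigma(z)
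 \qquad\text{and}\qquad
 w_X(u)=\frac{|S\cap(S+u)|}{|\V|}.
\]
A hard-sphere configuration has at most $(\ell+\sigma)^d\le C|\V|$ points.
Translating the cube and each ball separately, we see that it satisfies
\begin{equation}\label{eq:perimeter}
 |S\mathbin{\triangle}(S+u)|\le C|\V|\,|u|\qquad\text{for all } u\in\R^d .
\end{equation}
Hence $w_X$ is even, takes values in $[0,1]$, and is $C$-Lipschitz.
The goal of this section is the following formula.

\begin{lemma}\label{lem:formula}
For every $\lambda>0$ and all admissible $(\ell,\rho)$ with large $\rho$,
\[
 \err(\ell,\rho)=\ln\E\Big[\exp\Big(-\frac{\lambda^2}2|\V|\,D_\rho(w_X)\Big)\Big]+O(|\V|\rho^{-2}).
\]
\end{lemma}

It is the combination of the next two lemmas, both of which concern the quantity
\[
 A(X)=\frac{\lambda^2}2\iint_{\V^2}g(x,y)F_0(x)F_0(y)\dd x\dd y=\frac{\lambda^2}2\iint_{S^2}g(x,y)\dd x\dd y .
\]

\begin{lemma}\label{lem:tilt}
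We have $\err(\ell,\rho)=\ln\E[\e^{A}]+O(|\V|\rho^{-2})$.
\end{lemma}

\begin{proof}
We change the kernel from $f_0$ to $f_1$ and remove the factor $\e^A$ at the same speed.
Let $\Psi(t)=\ln Z_t[\e^{(1-t)A}]$, so that $\Psi(1)-\Psi(0)=\err(\ell,\rho)-\ln\E[\e^A]$.
Write $\langle H\rangle_t=Z_t[H\e^{(1-t)A}]/Z_t[\e^{(1-t)A}]$.
By~\eqref{eq:derivative} and the definition of $A$,
\[
 \Psi'(t)=\frac{\lambda^2}2\iint_{\V^2}g(x,y)
 \Big\langle F_t(x)F_t(y)\,\e^{(1-t)(A(X+x+y)-A(X))}-F_0(x)F_0(y)\Big\rangle_t\dd x\dd y .
\]
Since $\iint_{\V^2}|g|\le C|\V|/\rho$, it suffices to show that the expectation in the integrand is $O(1/\rho)$.

Adding a point $z$ changes $F_0$ only on $B_\sigma(z)$.
Thus, for every configuration $X$,
\[
 |A(X+z)-A(X)|\le\lambda^22^d\|g\|\le C/\rho ,
\]
and the exponential in the integrand is $1+O(1/\rho)$.
Further, $|F_t(x)-F_0(x)|\le\sum_{z\in X}|g(x,z)|$, as all factors lie in $[0,1]$.
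By~\eqref{eq:insert},
\[
 \Big\langle\sum_{z\in X}|g(x,z)|\Big\rangle_t
 =\lambda\int_\V|g(x,z)|\,\Big\langle F_t(z)\,\e^{(1-t)(A(X+z)-A(X))}\Big\rangle_t\dd z\le C/\rho .
\]
The same bound holds for $y$ in place of $x$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:round}
Every hard-sphere configuration $X$ satisfies $A(X)=-\frac{\lambda^2}2|\V|D_\rho(w_X)+O(|\V|\rho^{-2})$.
\end{lemma}

\begin{proof}
Splitting both variables into grid cells, we write $\iint_{S^2}g$ as
\[
 \rho^{-2d}\sum_{i,j\in\Z^d}\iint\big(b_R(i-j+s-s')-b_R(i-j)\big)\,
 \one_S\Big(\frac{i+s}\rho\Big)\one_S\Big(\frac{j+s'}\rho\Big)\dd s\dd s',
\]
where $s$ and $s'$ range over $[0,1)^d$.
We replace the last two factors by the average of $\one_S((i+t)/\rho)\one_S((j+t)/\rho)$ over $t\in[0,1)^d$.
For each $i$, only $O(\rho^{d-1})$ values of $j$ contribute, and vice versa.
By~\eqref{eq:perimeter}, the replacement changes the total by at most
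\begin{align*}
 C\rho^{-d-1}\sum_i\iint\Big|\one_S\Big(\frac{i+s}\rho\Big)-\one_S\Big(\frac{i+t}\rho\Big)\Big|\dd s\dd t
 &\le\frac C\rho\int_{[-1,1]^d}|S\mathbin{\triangle}(S+v/\rho)|\dd v\\
 &\le C|\V|\rho^{-2}.
\end{align*}
After the replacement, the integral over $s$ and $s'$ gives $-k_R(i-j)$.
For fixed $n=i-j$, the sum over $j$ and the integral over $t$ give $\rho^d|\V|w_X(n/\rho)$.
The result is $-|\V|D_\rho(w_X)$.
\end{proof}

\section{Bounding lattice sums}\label{sec:lattice}

We need two estimates for the Fourier transform of $k_R$.

\begin{lemma}\label{lem:lattice}
For large $\rho$ and $T$, the following bounds hold uniformly in $\xi\in\R^d$.
\begin{enumerate}
 \item[(a)] For all $d\ge2$, we have $|\widehat k_R(\xi)|\le C\rho^d\omega_d(\rho)$.
 \item[(b)] For $d\in\{2,3\}$, we have $\avg_T\big[|\widehat k_R(\xi)|^2\big]\le CT^{d-1}(\ln T)^{d-2}$.
\end{enumerate}
\end{lemma}

By periodicity, we assume $\xi\in[-\frac12,\frac12]^d$.
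Then $|\xi+m|\ge\max\{|\xi|,|m|/2\}$ for all $m\in\Z^d$.
We work with the twisted count
\[
 P(R,\xi)=\sum_{|n|<R}\ch(n\cdot\xi)-\widehat b_R(\xi).
\]
For a real number $M\ge4$, let $U_M$ be the Fourier transform of the function $u\mapsto\one\{u>0\}P(\sqrt u,\xi)\e^{-\pi u/M}$ on $\R$.
We first bound $U_M$ by the circle method.

\begin{lemma}\label{lem:theta}
Uniformly in $\xi$ and $M$,
\begin{align*}
 \int_\R|U_M(\alpha)|^2\dd\alpha&\le CM^{(d+1)/2}+CM^{d-1}\sum_{1\le q\le\sqrt M}q^{2-d}&&\text{for } d\ge2,\\
 \int_\R|U_M(\alpha)|\min\{1,|\alpha|^{-1}\}\dd\alpha&\le CM^{d/2-1}\sum_{1\le q\le\sqrt M}q^{1-d/2}\ln(2q)&&\text{for } d\ge4 .
\end{align*}
\end{lemma}

\begin{proof}
Let $z_\alpha=1/M-2i\alpha$. Integrating over $u$ first shows that $U_M(\alpha)=(\Theta-\Theta_0)/(\pi z_\alpha)$, where
\[
 \Theta=\sum_{n\in\Z^d}\e^{-\pi z_\alpha|n|^2}\ch(n\cdot\xi)
 \qquad\text{and}\qquad
 \Theta_0=z_\alpha^{-d/2}\e^{-\pi|\xi|^2/z_\alpha}.
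\]

\textbf{Case $|\alpha|\le M^{-1/2}$.}
Poisson summation gives $\Theta-\Theta_0=z_\alpha^{-d/2}\sum_{m\ne0}\e^{-\pi|\xi+m|^2/z_\alpha}$.
The real part of $1/z_\alpha$ is $s=1/(M|z_\alpha|^2)\ge1/5$. Hence
\[
 |U_M(\alpha)|\le C(Ms)^{(d+2)/4}\e^{-\pi s/4}\le CM^{(d+2)/4}.
\]
This range contributes $O(M^{(d+1)/2})$ to the first integral and $O(M^{d/4})$ to the second.
Note that $d/4\le d/2-1$ for $d\ge4$.

\textbf{Case $|\alpha|>M^{-1/2}$.}
Since $|\Theta_0/z_\alpha|\le|\alpha|^{-d/2-1}$, the term $\Theta_0$ again contributes $O(M^{(d+1)/2})$ and $O(M^{d/4})$.
To bound $\Theta$, we use Dirichlet's theorem to write $\alpha=p/q+\beta$ with coprime $p$ and $q$, where $1\le q\le\sqrt M$ and $|\beta|\le1/(q\sqrt M)$.
In the present case $p\ne0$, so $|\alpha|\ge|p|/(2q)$.

Expand the $q$-periodic function $\ch(pn^2/q)$ on $\Z$ as $\sum_{m\bmod q}c_m\ch(mn/q)$.
The standard bound for quadratic Gauss sums gives $|c_m|\le\sqrt{2/q}$.
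The sum $\Theta$ is a product of $d$ one-dimensional sums.
By Poisson summation, the $j$-th of them equals
\[
 z_\beta^{-1/2}\sum_{m\in\Z}c_{m\bmod q}\,\e^{-\pi(\xi_j+m/q)^2/z_\beta}.
\]
The real part of $1/z_\beta$ is at least $q^2/5$, so the absolute values of the exponentials sum to $O(1)$.
Therefore
\[
 |\Theta/z_\alpha|\le C\frac q{|p|}\,(q|z_\beta|)^{-d/2}.
\]
We now integrate over $\beta\in\R$ and sum over $p\ne0$ and $q\le\sqrt M$.
The claimed bounds follow from
\[
 \int_\R|z_\beta|^{-t}\dd\beta\le C_tM^{t-1}\ \ (t>1),\qquad
 \sum_{p\ne0}\frac{q^2}{p^2}\le Cq^2,\qquad
 \sum_{p\ne0}\min\Big\{\frac q{|p|},\frac{q^2}{p^2}\Big\}\le Cq\ln(2q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
We have $\widehat\Lambda\ge0$, $\sum_m\widehat\Lambda(\xi+m)=1$ and $1-\widehat\Lambda(\xi)\le C|\xi|^2$.
By Poisson summation for $b_R*\Lambda$ and by~\eqref{eq:bessel},
\begin{align*}
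 |\widehat k_R(\xi)-P(R,\xi)|
 &=\Big|\sum_{m\ne0}\widehat\Lambda(\xi+m)\big(\widehat b_R(\xi)-\widehat b_R(\xi+m)\big)\Big|\\
 &\le C|\xi|^2R^d(1+R|\xi|)^{-(d+1)/2}\le C\big(R^{d-2}+R^{(d-1)/2}\big).
\end{align*}
It thus suffices to prove both parts for $P(R,\xi)$.

\textbf{Part (a) for $d\le3$.}
Fix a smooth even probability density $\varphi$ supported in $B_1$.
For $\delta\in(0,1]$, let $\varphi_\delta(x)=\delta^{-d}\varphi(x/\delta)$ and $\Sigma(R,\xi)=\sum_n(b_R*\varphi_\delta)(n)\ch(n\cdot\xi)$.
By Poisson summation,
\[
 \Sigma(R,\xi)=\sum_m\widehat b_R(\xi+m)\,\widehat\varphi(\delta(\xi+m))
 =\widehat b_R(\xi)+O\big(\delta R^{d-1}+(R/\delta)^{(d-1)/2}\big).
\]
Here we used~\eqref{eq:bessel}, together with $|1-\widehat\varphi(\delta\xi)|\le C\delta|\xi|$ for $m=0$ and the rapid decay of $\widehat\varphi$ for $m\ne0$.
Both $b_R$ and $b_R*\varphi_\delta$ lie between $b_{R-\delta}*\varphi_\delta$ and $b_{R+\delta}*\varphi_\delta$.
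Hence, removing the smoothing changes $\Sigma(R,\xi)$ by at most $\Sigma(R+\delta,0)-\Sigma(R-\delta,0)$, which is bounded by the same error term.
The choice $\delta=R^{-(d-1)/(d+1)}$ yields $|P(R,\xi)|\le CR^{d-2d/(d+1)}$.

\textbf{Part (a) for $d\ge4$.}
Let $M$ be the integer with $M<R^2\le M+1$.
For $u\in(M,M+1]$, the balls $B_{\sqrt u}$ and $B_R$ contain the same lattice points, so $P(\sqrt u,\xi)=P(R,\xi)+O(M^{d/2-1})$.
We multiply by $\e^{-\pi u/M}$, integrate over this interval, and apply Parseval's identity. This gives
\[
 |P(R,\xi)|\le CM^{d/2-1}+C\int_\R|U_M(\alpha)|\min\{1,|\alpha|^{-1}\}\dd\alpha .
\]
By Lemma~\ref{lem:theta}, this is $O(R^2\ln^2R)$ for $d=4$ and $O(R^{d-2})$ for $d\ge5$.

\textbf{Part (b).}
Let $M=(\sigma T)^2$. The substitution $u=R^2$ and Plancherel's theorem give
$\avg_T[|P(R,\xi)|^2]\le CM^{-1}\int|U_M|^2$.
By Lemma~\ref{lem:theta}, this is $O(T)$ for $d=2$ and $O(T^2\ln T)$ for $d=3$.
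\end{proof}

\section{Upper bounds for all fugacities}

\subsection{Individual resolutions}

For bounded measurable $S,S'\subset\R^d$, Plancherel's theorem gives
$|S\cap(S'+u)|=\int\widehat{\one_S}(\zeta)\overline{\widehat{\one_{S'}}(\zeta)}\,\ch(-u\cdot\zeta)\dd\zeta$.
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:lattice}(a),
\begin{equation}\label{eq:bilinear}
 \big|D_\rho\big(u\mapsto|S\cap(S'+u)|\big)\big|
 \le\rho^{-d}\|\widehat k_R\|_\infty\sqrt{|S||S'|}
 \le C\omega_d(\rho)\sqrt{|S||S'|}.
\end{equation}

\thmWorst*

\begin{proof}
By~\eqref{eq:bilinear}, every configuration satisfies $|D_\rho(w_X)|\le C\omega_d(\rho)$.
The claim follows from Lemma~\ref{lem:formula}, as $\rho^{-2}\le\omega_d(\rho)$.
\end{proof}

\subsection{Averaging over resolutions}

The configurations that dominate the expectation in Lemma~\ref{lem:formula} may change with $\rho$.
We therefore need a bound in which the weight is chosen after the resolution.
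For $\eta\in(0,1]$, let $D^*_\rho(\eta)$ be the supremum of $|D_\rho(w)|$ over all $1$-Lipschitz functions $w$ with $\|w\|_\infty\le\eta$.

\begin{lemma}\label{lem:lipschitz}
Let $T$ be large and $\eta\in(0,1]$.
Then $\avg_T[D^*_\rho(\eta)]$ is at most $C\eta^{1/2}T^{-3/2}$ for $d=2$ and at most $CT^{-2}(\ln T)^{3/2}$ for $d=3$.
\end{lemma}

\begin{proof}
All convolutions in this proof are on $\Z^d$.
Let $\pi_j$ and $\tau_j$ be the uniform distributions on $\{0,\dots,2^j-1\}^d$ and on $\{0,2^j\}^d$, respectively.
Note that $\pi_{j+1}=\pi_j*\tau_j$.
Set $J=\lceil\log_2T\rceil$ and $s_j=2^j/T$.

Given $\rho\in[T,2T]$ and $w$ as above, let $v(n)=w(n/\rho)$.
Set $v_j=v-\tau_j*v$ for $j<J$, and set $v_J=v$.
Then $v=\sum_{j=0}^J\pi_j*v_j$ and $\|v_j\|_\infty\le C\min\{s_j,\eta\}$.
As $k_R$ is even, it follows that
\[
 D^*_\rho(\eta)\le CT^{-d}\sum_{j=0}^J\min\{s_j,\eta\}\,\|k_R*\pi_j\|_1 .
\]

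Let $K=T^{d-1}(\ln T)^{d-2}$.
By Parseval's identity and Lemma~\ref{lem:lattice}(b),
\[
 \avg_T\big[\|k_R*\pi_j\|_2^2\big]\le CK\|\pi_j\|_2^2=CK2^{-jd}.
\]
The support of $k_R*\pi_j$ lies within distance $C2^j$ of the sphere of radius $R$, so it has $O(2^jT^{d-1})$ points.
By the Cauchy--Schwarz inequality, $\avg_T[\|k_R*\pi_j\|_1]\le CK^{1/2}s_j^{-(d-1)/2}$.
Finally, $\sum_j\min\{s_j,\eta\}s_j^{-(d-1)/2}$ is $O(\eta^{1/2})$ for $d=2$ and at most $J+1$ for $d=3$.
\end{proof}

\section{Lower bounds for all fugacities}\label{sec:lower}

\subsection{Jumps of the edge set}

\begin{lemma}\label{lem:jumps}
Let $d\ge2$ and $\lambda>0$. For all large $L$ and $T$, we have $\avg_T[\err^*_L]\ge cL^dT^{-2}$.
\end{lemma}

\begin{proof}
Let $M$ be an integer such that $\rho_M=\sqrt M/\sigma$ lies in $[\frac54T,\frac74T]$, and let $r_d(M)$ be the number of $n\in\Z^d$ with $|n|^2=M$.
Set $N=\lceil\frac32L\rho_M\rceil$.
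Consider the window of resolutions with $|R^2-M|<\frac12$.
It extends by $\Theta(1/T)$ to both sides of $\rho_M$, and the windows for distinct $M$ are disjoint.
In this window, $N/\rho\in[L,2L]$, so the function $h(\rho)=\err(N/\rho,\rho)$ satisfies $|h|\le\err^*_L$.

The underlying graph has vertex set $\{0,\dots,N-1\}^d$ throughout the window, and its edge set changes only at $\rho_M$.
For a fixed graph, the derivative of $\ln Z(G,\lambda_\rho)$ in $\rho$ is $-d/\rho$ times the expected size of the independent set.
This size is at most $N^d\lambda_\rho\le CL^d$.
By~\eqref{eq:void}, $\ln Z(\V,\lambda)$ is $\lambda$-Lipschitz in the volume $(N/\rho)^d$.
Thus, on each side of $\rho_M$, the function $h$ is Lipschitz with constant $CL^d/T$.

As $\rho$ passes $\rho_M$, the graph gains at least $\frac12r_d(M)(N-\sqrt M)^d\ge c\,r_d(M)(LT)^d$ edges.
We add them one at a time.
Adding an edge $\{u,v\}$ multiplies the partition function by $1-p$, where $p$ is the probability that $u$ and $v$ are both occupied before the addition.
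The closed neighborhoods of $u$ and $v$ contain $O(T^d)$ vertices, and deleting a vertex divides the partition function by at most $1+\lambda_\rho$.
Hence $p\ge\lambda_\rho^2(1+\lambda_\rho)^{-CT^d}\ge cT^{-2d}$.
It follows that $h$ has a jump of size
\[
 J_M\ge cL^dT^{-d}r_d(M).
\]

There are $O(T^2)$ values of $M$, and their numbers $r_d(M)$ sum to $\Theta(T^d)$, as they count the lattice points in an annulus.
For a sufficiently small constant $c_0>0$, the values with $r_d(M)\ge c_0T^{d-2}$ therefore carry at least half of this sum.
For each such $M$, we have $J_M\ge cL^dT^{-2}$, and one of the one-sided limits of $|h|$ at $\rho_M$ is at least $J_M/2$.
By the Lipschitz bound, $|h|\ge J_M/4$ on an interval of length $c/T$.
Summing over these $M$ yields $\int_T^{2T}\err^*_L(\rho)\dd\rho\ge cL^d/T$.
\end{proof}

\subsection{Oscillations in the plane}

In this subsection, $d=2$.
Fix a smooth function $\chi\colon\R\to[0,\frac12]$ that is supported in $(1,2)$ and not identically zero.
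We test the error against
\[
 \psi(\rho)=\chi(\rho/T)\big(1+\cos(2\pi R)\big)\in[0,1].
\]

\begin{lemma}\label{lem:oscillation}
Let $h\colon\R^2\to[0,1]$ be smooth and even, with $h\ge h_0>0$ on the unit circle. Then, for large $T$,
\[
 \avg_T\Big[\psi(\rho)\sum_nk_R(n)h(n/R)\Big]\le-c\,h_0T^{1/2}+O_h(1),
\]
where $c$ does not depend on $h$, and $O_h$ depends only on bounds for finitely many derivatives of $h$.
\end{lemma}

\begin{proof}
Bilinear interpolation satisfies $\sum_n\Lambda(x-n)h(n/R)=h(x/R)+O_h(R^{-2})$. Hence
\[
 \sum_nk_R(n)h(n/R)=\sum_{|n|<R}h(n/R)-\int_{B_R}h(x/R)\dd x+O_h(1).
\]
The function $x\mapsto\avg_T[\psi(\rho)b_R(x)h(x/R)]$ is smooth and has compact support.
By Poisson summation, the average in the statement equals
\begin{equation}\label{eq:dual}
 \sum_{m\in\Z^2\setminus\{0\}}\avg_T\big[\psi(\rho)R^2\,\widehat{hb_1}(Rm)\big]+O_h(1).
\end{equation}

Let $\theta$ be a unit vector.
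The integral of $h$ over the chord $\{x\in B_1: x\cdot\theta=s\}$ has the form $2h(\theta)(1-s^2)^{1/2}+(1-s^2)^{3/2}H_\theta(s)$, where $H_\theta$ is smooth on $[-1,1]$, uniformly in $\theta$.
At frequency $t\ge1$, the Fourier transform of the first term is $h(\theta)\widehat b_1(t\theta)$, and that of the second is $O_h(t^{-5/2})$.
The usual Bessel asymptotics for $\widehat b_1$ thus give
\[
 R^2\,\widehat{hb_1}(Rm)=\frac{R^{1/2}h(m/|m|)}{\pi|m|^{3/2}}\cos\Big(2\pi R|m|-\frac{3\pi}4\Big)+O_h\big(R^{-1/2}|m|^{-5/2}\big).
\]
The remainders are summable over $m$ and contribute $O_h(T^{-1/2})$ to~\eqref{eq:dual}.

Multiplying the cosine by $1+\cos(2\pi R)$ produces the frequencies $|m|$ and $|m|\pm1$ in the variable $R$.
Each of them is either zero or at least $|m|/4$.
By one integration by parts, a nonzero frequency contributes $O(T^{-1/2}|m|^{-5/2})$, which is again summable.
The frequency zero occurs only for the four vectors with $|m|=1$. They contribute
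\[
 \frac{\cos(3\pi/4)}{2\pi}\,\avg_T\big[\chi(\rho/T)R^{1/2}\big]\sum_{|m|=1}h(m)\le-c\,h_0T^{1/2}.\qedhere
\]
\end{proof}

We apply this lemma to a smoothed version of the expected autocorrelation.
Some care is needed because an admissible side length has to vary with $\rho$.

\begin{lemma}\label{lem:plane}
Let $d=2$ and $\lambda>0$. For all large $L$ and $T$, we have $\avg_T[\err^*_L]\ge cL^2T^{-3/2}$.
\end{lemma}

\begin{proof}
Let $\bar w$ be the expectation of $w_X$ for the hard-sphere model in $W=[0,L)^2$.
This function does not depend on $\rho$.
By~\eqref{eq:void}, two given points of $W$ are both free with probability at least $\e^{-8\lambda}$.
Hence, for $L\ge4\sigma$ and $|u|\le2\sigma$, we have $\bar w(u)\ge h_0:=\frac14\e^{-8\lambda}$.

For $\rho\in[T,2T]$, let $\ell=\lceil\rho L\rceil/\rho$ and $\V=[0,\ell)^2$. Then $|\V\setminus W|\le3L/T$.
We claim that there is a $C$-Lipschitz function $w_\rho$ with $\|w_\rho-\bar w\|_\infty\le CL^{-1/2}$ and
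\begin{equation}\label{eq:jensen}
 \ell^{-2}\err(\ell,\rho)\ge-\frac{\lambda^2}2D_\rho(w_\rho)-CT^{-2}-CL^{-1/4}T^{-3/2}.
\end{equation}
In the model on $\V$, the event $X\subset W$ has probability at least $\e^{-3\lambda L/T}$.
Conditioned on it, $X$ follows the model on $W$.
For such $X$, the free volumes in $\V$ and in $W$ differ only inside $\V\setminus W$.
Therefore $\|\E[w_X\mid X\subset W]-\bar w\|_\infty\le C/(LT)$.

\textbf{Case $T\ge L^{3/2}$.}
We take $w_\rho=\E[w_X]$.
The event $X\subset W$ fails with probability at most $3\lambda L^{-1/2}$, so $w_\rho$ is as close to $\bar w$ as claimed.
Lemma~\ref{lem:formula} and Jensen's inequality give~\eqref{eq:jensen}.

\textbf{Case $T<L^{3/2}$.}
We take $w_\rho=\E[w_X\mid X\subset W]$.
We restrict the expectation in Lemma~\ref{lem:formula} to this event before applying Jensen's inequality.
This costs at most $3\lambda L/T\le3\lambda L^{7/4}T^{-3/2}$ in the logarithm, and~\eqref{eq:jensen} follows.

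Now let $\eta\in(0,1]$ be a constant, and let $\tilde w=\bar w*\varphi_\eta$, with $\varphi_\eta$ as in Section~\ref{sec:lattice}.
The function $\tilde w$ is even and $C$-Lipschitz, its derivatives are bounded in terms of $\eta$, and $\|\tilde w-\bar w\|_\infty\le C\eta$.
As $\sigma>1$, we also have $\tilde w(u)\ge h_0$ for $|u|=\sigma$.
If $L\ge\eta^{-2}$, then $|D_\rho(w_\rho)-D_\rho(\tilde w)|\le CD^*_\rho(\eta)$.

We multiply~\eqref{eq:jensen} by $\rho^2\psi(\rho)$ and take the average.
By Lemma~\ref{lem:oscillation} for $h(x)=\tilde w(\sigma x)$ and by Lemma~\ref{lem:lipschitz},
\[
 4T^2L^{-2}\avg_T[\err^*_L]\ge\avg_T\big[\psi(\rho)\rho^2\ell^{-2}\err(\ell,\rho)\big]
 \ge\big(c-C\eta^{1/2}-CL^{-1/4}\big)T^{1/2}-O_\eta(1),
\]
where $c$ and $C$ do not depend on $\eta$.
Choosing first $\eta$ small and then $L$ and $T$ large proves the claim.
\end{proof}

\subsection{Combining the bounds}

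\thmAverage*

\begin{proof}
The lower bounds are Lemmas~\ref{lem:jumps} and~\ref{lem:plane}.
For $d\ge4$, the upper bounds follow from Theorem~\ref{thm:worst}.
For $d\in\{2,3\}$, Lemma~\ref{lem:formula} and the Lipschitz continuity of $w_X$ give $\err^*_L(\rho)\le CL^d(D^*_\rho(1)+\rho^{-2})$.
We conclude by Lemma~\ref{lem:lipschitz}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:resolution}]
Let $T$ be a sufficiently small constant multiple of $(L^2/\varepsilon)^{2/3}$ if $d=2$, and of $(L^d/\varepsilon)^{1/2}$ if $d\ge3$.
As $L$ is large, so is $T$, and Theorem~\ref{thm:average} gives $\avg_T[\err^*_L]>\varepsilon$.
Hence $\rho^*\ge T$.
The upper bound for $d\ge5$ follows from Theorem~\ref{thm:worst}.
\end{proof}

\section{Low fugacity: the error and the Gauss problem}\label{sec:gauss}

We show that, for $\lambda<\e/2^d$, the probability that two points are free is insensitive to a small change of the kernel and to a distant boundary.
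The recursion and the square-root change of variables follow~\cite{MP}.
In addition, we track a perturbation of the kernel.

\begin{lemma}\label{lem:stability}
Let $\gamma\in(0,1)$, and let $f,f'$ be kernels with $\lambda\|f\|,\lambda\|f'\|\le\e\gamma^2$.
Let $n\in\N$, and let $a,a'$ be activities that agree on $B_{2\sigma n}(x)\cup B_{2\sigma n}(y)$. Then
\[
 |Q_{f,a}(x,y)-Q_{f',a'}(x,y)|\le C_\gamma\big(\lambda\|f-f'\|+\gamma^n\big).
\]
\end{lemma}

\begin{proof}
Let $\eta=\lambda\|f-f'\|$.
For $b\ge0$, let $\Delta_n(b)$ be the supremum of $|Q_{f,a}(x)^{1/2}-Q_{f',a'}(x)^{1/2}|$ over all points $x$ and all activities $a,a'$ with $\int_{B_{2\sigma n}(x)}|a-a'|\le b$.
Clearly, $\Delta_0(b)\le1$.

Let $n\ge1$, and consider such $x$, $a$ and $a'$.
Set $a_s=a(1-sf(x,\cdot))$.
By~\eqref{eq:void} with $u=f(x,\cdot)$,
\[
 Q_{f,a}(x)^{1/2}=\exp\Big(-\frac12\|h\|_{L^2(\nu)}^2\Big),
\]
where $h(z,s)=Q_{f,a_s}(z)^{1/2}\in[0,1]$ and $\nu$ is the measure $a(z)f(x,z)\dd z\dd s$ on $B_{2\sigma}(x)\times[0,1]$.
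Define $a'_s$, $h'$ and $\nu'$ in the same way from $f'$ and $a'$.

The densities of $\nu$ and $\nu'$ have $L^1$ distance at most $b+\eta$.
Thus, replacing $\nu'$ by $\nu$ changes $\exp(-\frac12\|h'\|^2_{L^2(\nu')})$ by at most $(b+\eta)/2$.
The map $t\mapsto\e^{-t^2/2}$ is $\e^{-1/2}$-Lipschitz, and $\nu$ has mass at most $\e\gamma^2$.
Hence, subsequently replacing $h'$ by $h$ causes a change of at most $\gamma\sup|h-h'|$.
For $z\in B_{2\sigma}(x)$, the activities $a_s$ and $a'_s$ have $L^1$ distance at most $b+\eta$ on $B_{2\sigma(n-1)}(z)$.
We obtain $\Delta_n(b)\le\frac12(b+\eta)+\gamma\Delta_{n-1}(b+\eta)$, and by iteration
\[
 \Delta_n(b)\le\gamma^n+\frac12\sum_{j\ge0}\gamma^j\big(b+(j+1)\eta\big)\le\gamma^n+C_\gamma(b+\eta).
\]
Finally, $Q_{f,a}(x,y)=Q_{f,a}(x)\,Q_{f,a(1-f(x,\cdot))}(y)$.
We apply the last bound with $b=0$ to the first factor and with $b=\eta$ to the second.
\end{proof}

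\thmGauss*

\begin{proof}
Fix $\gamma\in(0,1)$ with $2^d\lambda<\e\gamma^2$.
Since $\|f_t\|\le2^d+C/\rho$, Lemma~\ref{lem:stability} applies to all kernels $f_t$ for large $\rho$.
With $a'=a$ and $n\to\infty$, it gives $Q_{f_t,a}(x,y)=Q_{f_0,a}(x,y)+O(1/\rho)$.
By~\eqref{eq:derivative} with $H=1$ and by Lemma~\ref{lem:round},
\begin{equation}\label{eq:linear}
\begin{aligned}
 \err(\ell,\rho)&=\frac{\lambda^2}2\int_0^1\!\!\iint_{\V^2}g(x,y)\,Q_{f_t,a}(x,y)\dd x\dd y\dd t
 =\E[A]+O(|\V|\rho^{-2})\\
 &=-\frac{\lambda^2}2D_\rho\big(|\V|\,\E[w_X]\big)+O(|\V|\rho^{-2}).
\end{aligned}
\end{equation}

Next, we identify the weight in the interior of $\V$.
By Lemma~\ref{lem:stability} with $f=f'=f_0$, the limit
\[
 Y(u)=\lim_{t\to\infty}Q_{f_0,\lambda\one_{B_t}}(0,u)
\]
exists. It is radial, because the model in $B_t$ is invariant under rotations.
By~\eqref{eq:void}, it is at least $\exp(-2^{d+1}\lambda)$.
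It is $C$-Lipschitz, because by~\eqref{eq:insert} the probability that $F_0(u)\ne F_0(u')$ is at most $\lambda|B_\sigma(u)\mathbin{\triangle}B_\sigma(u')|$.
Let $Y_\sigma$ be its value for $|u|=\sigma$, and set $\kappa=\lambda^2Y_\sigma/2>0$.

Choose $n=\lceil\ln\rho/\ln(1/\gamma)\rceil$.
Let $\Gamma$ and $\Gamma'$ be the sets of points of $\V$ within distance $2\sigma(n+1)$ and $2\sigma(n+2)$ of its boundary, respectively.
Then $|\Gamma|\le|\Gamma'|\le C\ell^{d-1}\ln\rho$.
The functional $D_\rho$ only evaluates its argument at vectors $u$ whose length is within $\sqrt d/\rho$ of $\sigma$.
For these vectors,
\[
 |\V|\,\E[w_X(u)]=\int_{\V\setminus\Gamma}Q_{f_0,a}(x,x-u)\dd x
 +\E\big[\,|(S\cap\Gamma)\cap((S\cap\Gamma')+u)|\,\big].
\]
By Lemma~\ref{lem:stability} and translation invariance, the integrand is $Y(u)+O(\gamma^n)=Y_\sigma+O(1/\rho)$.
We apply~\eqref{eq:mass} to the first term and~\eqref{eq:bilinear} to the second, and get
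\[
 D_\rho\big(|\V|\,\E[w_X]\big)=|\V\setminus\Gamma|\,Y_\sigma\,\rho^{-d}P(R)+O\big(|\V|\rho^{-2}+|\Gamma'|\,\omega_d(\rho)\big).
\]
Since $P(R)=\widehat k_R(0)$, Lemma~\ref{lem:lattice}(a) lets us replace $|\V\setminus\Gamma|$ by $|\V|$ within the same error.
Substituting into~\eqref{eq:linear} and dividing by $|\V|$ proves the theorem.
\end{proof}

\end{document}
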